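# Convergence of Stationary Points of Two-Stage Stochastic Programs for Arbitrary Scenarios: Lower Bounds and Optimal Rates

Claude

*Autonomous unpublished manuscript*

Ralph and Xu proved that stationary points of sample average nonconvex two-stage programs approach a relaxed stationary set with probability tending to one exponentially fast. This paper studies how small the distance to that set can be when the $N$ scenarios and their weights are chosen freely. We first show that their hypotheses imply no rate for the distance. Given any $\delta_N\to0$ in $(0,1)$, there is a scalar $C^\infty$ problem satisfying those hypotheses for which every set of $N$ weighted scenarios produces a strict local minimizer at distance at least $\delta_N$. Under additional regularity of the relaxed set and the distribution, and with $m\ge2$ first-stage variables, suitable scenarios achieve distance $O(N^{-1/2-1/(2m-2)})$ for a class of discontinuous mappings of bounded Vapnik-Chervonenkis (VC) complexity, and $O(N^{-1/2-3/(2m-2)})$ for nondegenerate unconstrained second stages. The first order is optimal for a fixed analytic problem. The second is optimal for a quartic problem in the worst case over densities between $1/2$ and $3/2$, and up to a factor $\log^3N$ for a fixed density.

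*Key words:* stochastic generalized equation; scenario generation; stationary points; lower bounds; zonoids

*MSC2000 subject classification:* Primary: 90C15, 49J53; secondary: 52A27, 11K38

## 1. Introduction.

Consider the two-stage stochastic program

$$
\min_{x\in X,\ y(\cdot)}\ \mathbb E[f(x,y(\xi),\xi)]\quad\text{s.t.}\quad g(x,y(\xi),\xi)\le0,\quad h(x,y(\xi),\xi)=0\quad\text{a.s.},\tag{1}
$$

where $X\subset\mathbb R^m$ is compact and convex, the data are smooth, and $\xi$ has distribution $P$ with support $\Xi$. Let $\mathcal P_N$ be the set of probability measures on $\Xi$ supported on at most $N$ points. Each $\nu=\sum_ip_i\delta_{\xi^i}\in\mathcal P_N$, with $p_i>0$, defines a *scenario problem*

$$
\min_{x\in X,\ (y^i)}\ \sum_ip_if(x,y^i,\xi^i)\quad\text{s.t.}\quad g(x,y^i,\xi^i)\le0,\quad h(x,y^i,\xi^i)=0\quad\text{for all }i.\tag{2}
$$

Sample average approximation (SAA) uses independent scenarios with equal weights.

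If (2) is nonconvex, a solver may return any stationary point. Ralph and Xu [16] identified where such points accumulate. Let $\hat\Phi(x,\xi)$ collect the $x$-gradients of the second-stage Lagrangian at all second-stage Karush-Kuhn-Tucker (KKT) points, and let $\Phi=\operatorname{conv}\hat\Phi$. The *relaxed stationary set* is

$$
X^\#=\{x\in X:\ 0\in\mathbb E[\Phi(x,\xi)]+\mathcal N_X(x)\}.
$$

Suppose that $\hat\Phi$ is piecewise Hölder continuous, that standard boundedness and regularity conditions hold, and that

$$
\operatorname{dist}(x,X^\#)\le A\operatorname{dist}\big(0,\mathbb E[\Phi(x,\xi)]+\mathcal N_X(x)\big),\qquad x\in X.\tag{3}
$$

Then, by [16, Theorem 6.2], SAA stationary points $x^N$ satisfy, for large $N$,

$$
\operatorname{Prob}\{\operatorname{dist}(x^N,X^\#)\ge\epsilon\}\le c(\epsilon)e^{-\beta(\epsilon)N}.\tag{4}
$$

One could try to improve (4) by making its constants explicit, or by replacing Monte Carlo sampling with a better scheme. Both attempts are limited by

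$$
e_N:=\inf_{\nu\in\mathcal P_N}\ \sup\{\operatorname{dist}(x,X^\#):\ (x,(y^i))\text{ is a KKT point of (2)}\}.
$$

A lower bound on $e_N$ applies to quasi-Monte Carlo, importance sampling, and scenario reduction, even when the scheme knows $P$ and all the data.

Put $d=m-1$ and, for $m\ge2$, $\kappa_a=\frac12+\frac a{2d}$. Our contributions are as follows.

(a) Under the hypotheses of [16, Theorem 6.2], $e_N$ can tend to zero arbitrarily slowly (Theorem 5.1). The example has scalar $x,y,\xi$, infinitely differentiable data, and a uniform distribution. Its relaxed set consists of the true solution alone.

(b) Suppose that the boundary of $X^\#$ is $(m-1)$-dimensional in the sense of Assumption 3.1. Then $e_N=O(N^{-\kappa_1})$ if $\Phi$ has bounded VC complexity and the distribution spreads out its jumps (Condition C1). The order is $O(N^{-\kappa_3})$ if $\Phi$ is Lipschitz and the distribution spreads out its kinks (Condition C2). We prove this for stochastic generalized equations (Theorem 3.1).

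(c) Neither order can be improved in its class. The first is exact for a fixed analytic problem (Theorem 5.2). The second is exact for a quartic problem in the worst case over densities between $1/2$ and $3/2$, and within $\log^3N$ for one fixed density (Theorem 5.3). The worst-case numbers of scenarios needed for accuracy $\epsilon$ in the two classes are therefore of order $\epsilon^{-2+2/m}$ and $\epsilon^{-2+6/(m+2)}$.

Work since [16] includes stability estimates for stochastic generalized equations (Liu et al. [11]), exponential convergence for two-stage generalized equations (Chen et al. [5]), and Monte Carlo rates for weakly convex and convex-composite problems (Davis and Drusvyatskiy [6], Ruan [17]). Rujeerapaiboon et al. [18] study limits of scenario reduction in the Wasserstein distance.

The result closest to (a) is that of Tian and Royset [20], who disprove uniform laws of large numbers for subdifferentials. We borrow their device of a smooth switching function whose sign oscillates infinitely often. Their examples concern independent samples. Ours bounds the distance of solutions under the error bound (3), for every scenario set.

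Parts (b) and (c) are related to the approximation of zonoids by zonotopes. Bourgain et al. [3] proved the lower bound $cN^{-\kappa_3}$ for the Hausdorff distance, and Matoušek [15] and Siegel [19] matched it. The exponent $\kappa_1$ is that of half-space discrepancy (Beck and Chen [1], Matoušek [14]). Our upper bound uses the partial coloring method of [14, 15, 19], localized to the boundary of the solution set.

The lower bound of [3] does not suffice for (c). A zonotope could be far from a zonoid because it misses part of it, whereas a spurious stationary point requires the zonotope to protrude. We therefore prove a one-sided bound (Theorem 4.1), which to our knowledge is new. Its proof refines the entropy method of Makovoz [13] so that no logarithm is lost in the worst case.

Section 2 collects the tools, and §3 gives the upper bounds. Section 4 proves one-sided lower bounds on the sphere, and §5 treats two-stage programs.

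## 2. Preliminaries.

We write $\mathcal B$ and $S$ for the unit ball and unit sphere of $\mathbb R^m$, and $\sigma(u,K)=\sup_{v\in K}u^Tv$. Expectations of sets are Aumann integrals. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $m$ and on the constant $A$ in the assumptions.

### 2.1. Piecewise continuous mappings.

Following [16, Definition 4.1], a mapping is *stochastic* $PC^0$ on $X$ if it is the union of finitely many continuous, integrably bounded set-valued mappings whose domains $\mathbb T_j$ have the following properties.

(P1) Each $\mathbb T_j$ is the closure of its interior, the interiors are disjoint, and $\bigcup_j\mathbb T_j$ is a neighborhood of $X\times\Xi$.

(P2) The projection of each $\mathbb T_j$ on the $x$-space is closed.

(P3) If points $x^k$ in the projection of $\operatorname{int}\mathbb T_j$ converge to $x$, then almost every $\xi$ with $(x,\xi)\in\mathbb T_j$ satisfies $(x^k,\xi)\in\mathbb T_j$ for large $k$.

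We say that (1) satisfies the *Ralph-Xu hypotheses* if the following hold:

- $\Xi$ is compact, and the second-stage feasible sets are nonempty and uniformly bounded.
- The Mangasarian-Fromovitz condition holds, and the multipliers are uniformly bounded.
- $\hat\Phi$ is stochastic $PC^0$, with bounded pieces that are uniformly Lipschitz in $x$.
- $X^\#\neq\varnothing$ and (3) holds.

These imply all the assumptions of [16, Theorem 6.2], with $X$ as the underlying compact set; see [16, Proposition 3.1 and footnote 3].

### 2.2. Partial coloring and concentration.

**Lemma 2.1 (Lovett and Meka [12, Theorem 4]).** *Let $v_j\in\mathbb R^n$ and $c_j\ge0$ be countable families with $\sum_je^{-c_j^2/16}\le n/16$. There is $\zeta\in[-1,1]^n$ with at least $n/2$ coordinates equal to $\pm1$ such that $|v_j^T\zeta|\le c_j\|v_j\|$ for all $j$.*

The statement in [12] has finitely many vectors and coordinates arbitrarily close to $\pm1$. The form above follows by compactness.

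**Lemma 2.2 (Talagrand; see Ledoux [10, §4.2]).** *If $F:\mathbb R^n\to\mathbb R$ is convex and $\Lambda$-Lipschitz, and $\varepsilon$ is uniform on $\{-1,1\}^n$, then $\operatorname{Prob}\{F(\varepsilon)\le\mathbb EF-t\}\le Ce^{-ct^2/\Lambda^2}$ for $t>0$, with absolute constants.*

### 2.3. Two transforms on the sphere.

Let $m\ge2$, and let $\lambda$ be the uniform probability measure on $S$. Densities and norms $\|\cdot\|_p$ refer to $\lambda$. For a signed measure or density $\mu$, put

$$
T_1\mu(u)=\mu\{\xi:u^T\xi>0\},\qquad T_3\mu(u)=\int|u^T\xi|\,d\mu(\xi).
$$

Both kernels are symmetric, and both transforms multiply each spherical harmonic of degree $\ell$ by a scalar. For $a=1$ and odd $\ell$, and for $a=3$ and even $\ell$, the absolute value of this scalar is of exact order $(1+\ell)^{-(d+a)/2}$. The transform $T_3$ annihilates odd functions. See Groemer [8, §3.4].

The Sobolev norm is $\|G\|_{H^p}^2=\sum_\ell(1+\ell)^{2p}\|G_\ell\|_2^2$, where $G_\ell$ is the component of degree $\ell$.

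Fix a smooth profile $\beta:[0,\infty)\to[0,1]$ that equals one near zero and vanishes on $[1,\infty)$. For $L\ge1$, the *bump* on the cap of radius $1/L$ about $e\in S$ is $\beta(L\angle(\xi,e))$. Bumps $\beta_j$ on disjoint caps satisfy

$$
\Big\|\sum_jb_j\beta_j\Big\|_{H^p}\le C_pL^{p-d/2}\|b\|,\qquad p\ge0.\tag{5}
$$

For even integers $p$, this follows by applying powers of the spherical Laplacian $\Delta$. Hölder's inequality gives the other values.

## 3. Scenario approximation of stochastic generalized equations.

Let $m\ge2$ and $X\subset A\mathcal B$. Let $\Gamma(x,\xi)\subset A\mathcal B$ be nonempty, compact, convex, and measurable in $\xi$. We compare the solution set $X^*$ of $0\in\mathbb E[\Gamma(x,\xi)]+\mathcal N_X(x)$ with the solutions of

$$
0\in\sum_ip_i\Gamma(x,\xi^i)+\mathcal N_X(x).\tag{6}
$$

For $z=(x,u)\in Z:=X\times S$, put $\psi(z,\xi)=\sigma(u,\Gamma(x,\xi))$ and $\psi_\mu(z)=\int\psi(z,\cdot)\,d\mu$. Thus $\psi_P(z)=\sigma(u,\mathbb E[\Gamma(x,\xi)])$. A *cell* of radius $t$ is the intersection of $Z$ with a closed ball of radius $t$ centered at some $z_0\in Z$.

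**Assumption 3.1.** *The set $X^*$ is nonempty. For each $x\in X$ with $\operatorname{dist}(x,X^*)>0$ there is $u(x)\in S$ such that the following hold.*

(a) *$u(x)^Tv\le0$ for all $v\in\mathcal N_X(x)$, and $\psi_P(x,u(x))\le-\operatorname{dist}(x,X^*)/A$.*

(b) *For $0<t<1$, the set $Z_t=\{(x,u(x)):0<\operatorname{dist}(x,X^*)\le t\}$ is covered by at most $At^{-d}$ cells of radius $t$.*

**Proposition 3.1.** *Let $X^*\ne\varnothing$.*

(i) *Part* (a) *is equivalent to the error bound* (3) *for $\Gamma$.*

(ii) *Suppose that this error bound holds, $X^*\subset\operatorname{int}X$, $\psi_P$ is $C^2$ near $Z$ in $\mathbb R^{2m}$, and $\nabla^2_{xu}\psi_P$ is nonsingular at each zero of $\nabla_u\psi_P$ in $Z$. Then Assumption 3.1 holds for some $A$.*

**Proof.** *Part* (i). Under (a), every element of $\mathbb E[\Gamma(x,\xi)]+\mathcal N_X(x)$ has inner product at most $-\operatorname{dist}(x,X^*)/A$ with $u(x)$, which gives (3). Conversely, let $v$ be the least-norm element of this closed convex set, and put $u(x)=-v/\|v\|$. The support function of the set at $u(x)$ is $-\|v\|$, which gives (a).

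*Part* (ii). Here constants may depend on $\psi_P$. Near $X^*$ the normal cone is $\{0\}$, so $v=\nabla_u\psi_P(x,u(x))$. Since $\psi_P$ is Lipschitz and is nonnegative on $X^*\times S$,

$$
\|v\|=-\psi_P(x,u(x))\le C\operatorname{dist}(x,X^*).
$$

The zeros of $\nabla_u\psi_P$ in $Z$ lie in $X^*\times S$. By the implicit function theorem they form a compact $C^1$ manifold $M$ of dimension $m-1$, and $\operatorname{dist}(z,M)\le C\|\nabla_u\psi_P(z)\|$ on $Z$. Hence $Z_t$ lies within $Ct$ of $M$, which gives (b). □

We use one of two conditions on $\Gamma$. In each, the requirement on cells applies to every cell $Q$ with center $z_0$ and radius $t\le1$. The functions $w\ge0$ and $b$ are bounded and measurable, and they may depend on $Q$.

**Condition 1 (C1).** The class $\{\psi(z,\cdot):z\in Z\}$ is VC-subgraph with index at most $A$. There is $w$ with $\mathbb E[w^2]\le At$ such that $|\psi(z,\xi)-\psi(z_0,\xi)|\le w(\xi)$ for $z\in Q$.

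**Condition 2 (C2).** Each $\psi(\cdot,\xi)$ is $A$-Lipschitz. There are $b$ and $w$, with $\mathbb E[w^2]\le At$, such that $z\mapsto\psi(z,\xi)-b(\xi)^Tz$ is $w(\xi)$-Lipschitz on $Q$.

Proposition 5.1 gives sufficient conditions for two-stage programs.

**Theorem 3.1 (Upper Bounds).** *Let Assumption 3.1 hold. Suppose that* (C1) *holds and $a=1$, or that* (C2) *holds and $a=3$. For each $N$ there is $\nu\in\mathcal P_N$ such that every solution $x$ of* (6) *satisfies $\operatorname{dist}(x,X^*)\le CN^{-\kappa_a}$.*

**Proof.** Since $X$ is bounded, we may assume that $N$ is large.

*Step 1: Remainders on a cell.* For a cell $Q$ with center $z_0$ and radius $t$, put

$$
r_z=\psi(z,\cdot)-\psi(z_0,\cdot)-b^T(z-z_0),\qquad z\in Q.
$$

Under (C1) take $b=0$ and $R_Q=w$. Under (C2) take $R_Q=tw$. In both cases $|r_z|\le R_Q$ and $\mathbb E[R_Q^2]\le At^a$.

For any finitely supported probability measure $\mu$ and any $k\ge1$, the class $\{r_z\}$ contains a net in $L^2(\mu)$ of mesh $2^{-k}\|R_Q\|_{L^2(\mu)}$ with at most $(C2^k)^C$ elements. Under (C1), this is the covering bound for VC-subgraph classes (van der Vaart and Wellner [21, Theorem 2.6.7]), since subtracting a fixed function does not change the index. Under (C2), it follows by taking a $2^{-k}t$-net of $Q$. For $k=0$ we use the net $\{0\}$.

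*Step 2: Choice of cells.* Let $\mathcal Q$ consist of $C$ cells of radius one covering $Z$, together with the covers of $Z_t$ for $t=2^{-1},\dots,2^{-J}=:t_N$. Then $|\mathcal Q|\le Ct_N^{-d}$. For a small constant $\theta$, fixed in Step 3, choose $J$ so that $|\mathcal Q|\le\theta N$ and $t_N\le CN^{-1/d}$.

*Step 3: Reduction of the support.* Let $\mu$ be supported on $n>N$ points $\xi^i$ with weights $p_i$. The set $I=\{i:p_i\le2/n\}$ has at least $n/2$ elements. To a function $v$ associate the vector $(p_iv(\xi^i))_{i\in I}$, whose norm is at most $(2/n)^{1/2}\|v\|_{L^2(\mu)}$. We apply Lemma 2.1 to the vectors of the following functions.

- With threshold $0$: the constant $1$ and, for each $Q\in\mathcal Q$, the functions $\psi(z_0,\cdot)$ and $R_Q^2$ and the components of $b$.
- With threshold $k\ge1$: for each $Q\in\mathcal Q$, the difference between each element of the $k$th net and a nearest element of the preceding net.

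The sum in Lemma 2.1 is at most

$$
1+|\mathcal Q|\Big(2m+2+\sum_{k\ge1}(C2^k)^Ce^{-k^2/16}\Big)\le1+C\theta N\le|I|/16
$$

if $\theta$ is small and $N$ is large. Replacing $\zeta$ by $-\zeta$ if necessary, we obtain at least $n/8$ coordinates equal to $-1$.

Replace $p_i$ by $(1+\zeta_i)p_i$ for $i\in I$. The resulting probability measure $\mu'$ has at most $7n/8$ atoms and preserves the integrals of all functions with threshold zero. Each net element is a sum of listed differences, one from each level up to its own. Each $r_z$ is an $L^2(\mu)$-limit of net elements. Therefore

$$
|\psi_{\mu'}(z)-\psi_\mu(z)|\le(2/n)^{1/2}\sum_{k\ge1}k2^{1-k}\|R_Q\|_{L^2(\mu)},\qquad z\in Q\in\mathcal Q.\tag{7}
$$

*Step 4: Iteration.* On a cell of radius $t$, the function $|\psi(z,\cdot)-\psi(z_0,\cdot)|$ has a majorant independent of $z$ with mean at most $C\sqrt t$. Finite covers and the strong law of large numbers thus show that empirical averages of $\psi$ converge uniformly on $Z$.

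Choose an empirical measure $\mu_0$ such that $\sup_Z|\psi_{\mu_0}-\psi_P|\le N^{-1/2}t_N^{a/2}$, and such that $\int R_Q^2\,d\mu_0\le2At^a$ for each $Q\in\mathcal Q$ of radius $t$. Repeat Step 3 until a measure $\nu\in\mathcal P_N$ is reached. The integrals of $R_Q^2$ do not change, and the bounds (7) sum geometrically. Hence

$$
|\psi_\nu-\psi_P|\le CN^{-1/2}t^{a/2}\quad\text{on each }Q\in\mathcal Q\text{ of radius }t.\tag{8}
$$

*Step 5: Solutions.* Let $x$ solve (6), with $\delta=\operatorname{dist}(x,X^*)>0$. Then $\psi_\nu(x,u(x))\ge0$, whereas $\psi_P(x,u(x))\le-\delta/A$. The point $(x,u(x))$ lies in a cell of $\mathcal Q$ of radius at most $2\max\{\delta,t_N\}$. By (8),

$$
\delta\le CN^{-1/2}\max\{\delta,t_N\}^{a/2}.
$$

If $\delta\le t_N$, this is the claim. If $\delta>t_N$ and $a=1$, it gives $\delta\le C/N\le CN^{-\kappa_1}$. If $\delta>t_N$ and $a=3$, it gives $N\le C\delta\le C$, which is excluded for large $N$. □

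## 4. One-sided approximation on the sphere.

In this section $\Xi=S$ and $m\ge2$. For $T_1$, symmetry turns a two-sided bound into a one-sided one. The classical argument with bumps that avoid the nodes then suffices (compare Brandolini et al. [4]).

**Proposition 4.1.** *Let $P$ have density $1+\xi_1/2$. Every $\nu\in\mathcal P_N$ satisfies $\sup_uT_1(\nu-P)(u)\ge cN^{-\kappa_1}$.*

**Proof.** The region $\{\xi_1>1/2\}$ contains $2N$ disjoint caps of radius $1/L$, with $L=CN^{1/d}$. At least $N$ of them contain none of the points $\pm\xi^i$. Sum the bumps on $N$ such caps and subtract the antipodal reflection, obtaining an odd function $B$. Then $\int B\,d\nu=0$ and $\int B\,dP\ge c$.

By §2.3 and (5), $B=T_1G$ for a smooth $G$ with $\|G\|_2\le CL^{(d+1)/2}\le CN^{\kappa_1}$. Thus

$$
c\le\int G\cdot T_1(P-\nu)\,d\lambda\le CN^{\kappa_1}\|T_1(\nu-P)\|_2.
$$

The function $T_1(\nu-P)$ is odd almost everywhere, so its supremum is at least its $L^2$ norm. □

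The function $T_3(\nu-P)$ has no such symmetry. It does have mean zero, because $\int|u^T\xi|\,d\lambda(u)$ is constant on $S$. Hence

$$
\max_uT_3(\nu-P)(u)\ge\tfrac12\|T_3(\nu-P)\|_1,\tag{9}
$$

and we need a lower bound in $L^1$. Put $\alpha=(d+3)/2=d\kappa_3$. The first lemma below shows that transforms of $N$-point measures lie near few low-dimensional subspaces. The second gives random perturbations that are unlikely to lie near any prescribed function. Both are proved in the appendix.

**Lemma 4.1.** *Let $N\ge1$ and $0<\gamma\le1/2$. There is a family of at most $\exp(CN\log(1/\gamma))$ subspaces of $L^2(S)$, each of dimension at most $CN\log(1/\gamma)$, such that every $T_3\nu$ with $\nu\in\mathcal P_N$ lies within $L^2$ distance $C\gamma N^{-\kappa_3}$ of one of them.*

**Lemma 4.2.** *There is $c_0>0$ such that, for all large $L$, there are smooth functions $\varphi_1,\dots,\varphi_n$ on $S$ with disjoint supports, mean zero, $|\varphi_j|\le1$, and the following properties. Let $\varphi_\varepsilon=\sum_j\varepsilon_j\varphi_j$, with independent uniform signs.*

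(i) *$\|T_3\varphi_\varepsilon\|_1\le CL^{-\alpha}$ for every $\varepsilon$.*

(ii) *For every fixed $G\in L^1(S)$, $\operatorname{Prob}\{\|T_3\varphi_\varepsilon-G\|_1\le3c_0L^{-\alpha}\}\le Ce^{-cL^d}$.*

**Theorem 4.1 (One-Sided Lower Bound).**

(i) *For each $N$ there is a $C^\infty$ probability density $\rho$ with $1/2\le\rho\le3/2$ such that every $\nu\in\mathcal P_N$ satisfies $\max(T_3\nu-T_3\rho)\ge cN^{-\kappa_3}$.*

(ii) *There is a continuous probability density $\rho$ with $1/2\le\rho\le3/2$ such that, for all $N\ge2$, every $\nu\in\mathcal P_N$ satisfies $\max(T_3\nu-T_3\rho)\ge cN^{-\kappa_3}(\log N)^{-3}$.*

**Proof.** We first show that there is $C_0$ with the following property. If $0<\delta\le1/2$, $L^d\ge C_0N\log(1/\delta)$, and $G\in L^1(S)$ is fixed, then

$$
\operatorname{Prob}\big\{\exists\,\nu\in\mathcal P_N:\ \|T_3\nu-G-\delta T_3\varphi_\varepsilon\|_1\le c_0\delta L^{-\alpha}\big\}\le Ce^{-cL^d}.\tag{10}
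$$

Put $K=L^d/N$ and $r=c_0\delta L^{-\alpha}$. Apply Lemma 4.1 with $\gamma=c\delta K^{-\kappa_3}$, where $c$ is so small that the distance in that lemma is at most $r$.

On the event in (10), one of the subspaces $W$ contains an element $w$ with $\|w-G-\delta T_3\varphi_\varepsilon\|_1\le2r$. By Lemma 4.2(i), $\|w-G\|_1\le Cr$. The set $\{w\in W:\|w-G\|_1\le Cr\}$ does not depend on $\varepsilon$. By volume comparison, it has an $r$-net in $L^1$ with at most $C^{\dim W}$ elements.

These nets together have at most $\exp(CN\log(1/\gamma))$ elements, and one of them lies within $3r$ of $G+\delta T_3\varphi_\varepsilon$. By Lemma 4.2(ii), the probability in (10) is at most

$$
C\exp\big(CN[1+\log(1/\delta)+\log K]-cKN\big).
$$

Since $K\ge C_0\log(1/\delta)$, this proves (10) when $C_0$ is large.

*Part* (i). Take $\delta=1/2$, $G=T_3\lambda$, and $L^d=CN$, with $C$ so large that (10) applies and its right side is less than one. For a suitable $\varepsilon$, the density $\rho=1+\varphi_\varepsilon/2$ has the required property by (9).

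*Part* (ii). Let $\varphi^{(k)}$ be independent random functions from Lemma 4.2 with $L=2^k$, and put

$$
\rho=1+\sum_{k\ge k_0}k^{-2}\varphi^{(k)},\qquad N_k=\Big\lfloor\frac{2^{kd}}{2C_0\log k}\Big\rfloor.
$$

For $k_0\ge3$, this is a continuous probability density between $1/2$ and $3/2$. Condition on all terms except the $k$th, and apply (10) with $\delta=k^{-2}$ and $N=N_k$. For large $k_0$ the failure probabilities sum to less than one. Some realization therefore satisfies

$$
\|T_3\nu-T_3\rho\|_1>c_0k^{-2}2^{-k\alpha}\quad\text{for all }k\ge k_0\text{ and }\nu\in\mathcal P_{N_k}.
$$

Given $N\ge2$, take the least $k\ge k_0$ with $N_k\ge N$. Then $2^{kd}\le CN\log k$ and $k\le C\log N$. The last bound is thus at least $cN^{-\kappa_3}(\log N)^{-3}$, and (9) completes the proof. □

## 5. Convergence of stationary points.

The first-stage component of a KKT point of (2) solves (6) with $\Gamma=\Phi$; see [16, §6.2]. Theorem 3.1 therefore bounds $e_N$. The next result explains when its conditions hold.

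**Proposition 5.1.** *Let $\Xi$ be compact, and let $\Gamma=\Phi$ be bounded with nonempty values.*

(i) *Suppose that $\hat\Phi$ is definable in an o-minimal structure and is stochastic $PC^0$ with pieces uniformly $1/2$-Hölder in $x$. Suppose also that $(X\cap(x+t\mathcal B))\times\{\xi\}$ meets two pieces with probability $O(t)$, uniformly in $x$. Then* (C1) *holds for some $A$.*

(ii) *Suppose that the second stage is unconstrained, $f$ is $C^3$, and the second-stage stationary points are uniformly bounded and have nonsingular Hessians. Suppose also that, uniformly in $(x,u)\in Z$, the probability that two of them give values of $u^T\nabla_xf$ within $t$ of each other is $O(t)$. Then* (C2) *holds for some $A$.*

**Proof.** Here constants may depend on the problem.

*Part* (i). The subgraphs of $\psi(z,\cdot)$ form a definable family, and definable families are VC classes (van den Dries [7, Chapter 5]). Take $w=C$ on the stated event and $w=C\sqrt t$ off it.

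*Part* (ii). By compactness and the implicit function theorem, on every sufficiently small cell $\psi(\cdot,\xi)$ is the maximum of finitely many functions $u^T\nabla_xf(x,y_j(x,\xi),\xi)$ with uniformly bounded $C^2$ norms. In particular, it is uniformly Lipschitz. Outside an event of probability $O(t)$, one of these functions is maximal throughout the cell. There, let $b$ be its gradient at the center, and let $w=Ct$. On the exceptional event, and for large cells, take $b=0$ and $w=C$. □

### 5.1. A local minimizer that can be switched off.

Two of our examples use the second stage

$$
f(x,y,\xi)=v_0(x)-\big(v_0(x)-v_1(x)\big)(3y^2-2y^3)+s(x,\xi)\,y(1-y)^2,\qquad0\le y\le2.\tag{11}
$$

Here $v_0,v_1,s$ are smooth, with $R:=v_0-v_1\ge2$ and $|s|\le2$ near $X\times\Xi$.

**Lemma 5.1.** *The unique global minimizer of* (11) *is $y=1$, with value $v_1(x)$. If $s<0$, it is the only KKT point. If $s\ge0$, the KKT points are $0$, $y^*=s/(3s+6R)\in[0,1/6]$, and $1$. If $s(\bar x,\xi)>0$, there is $c'>0$ such that $f(x,y,\xi)\ge v_0(x)+c'y$ for all $(x,y)$ near $(\bar x,0)$ with $y\ge0$.*

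**Proof.** All claims follow from $\partial_yf=(1-y)[s-(3s+6R)y]$, the inequality $3s+6R\ge6$, and the values $f(x,0,\xi)=v_0(x)>v_1(x)=f(x,1,\xi)$. □

Consequently,

$$
\hat\Phi(x,\xi)=\begin{cases}\{\nabla v_1(x)\}&\text{if }s(x,\xi)<0,\\ \{\nabla v_1(x),\ \nabla v_0(x),\ \nabla_xf(x,y^*,\xi)\}&\text{if }s(x,\xi)\ge0.\end{cases}\tag{12}
$$

Each listed function is smooth. The active constraints are linearly independent, and the multipliers are bounded. To verify the Ralph-Xu hypotheses, it remains to check (P1)-(P3) for the two pieces in (12), together with $X^\#\neq\varnothing$ and (3).

### 5.2. Arbitrarily slow convergence.

**Theorem 5.1.** *Let $\delta_N\in(0,1)$ tend to zero. There is a problem of the form* (11) *with $C^\infty$ data, $X=[0,1]$, and $\xi$ uniform on $[0,1]$ that has the following properties.*

(i) *The Ralph-Xu hypotheses hold, with $A=24$ in* (3). *The set $X^\#$ is $\{0\}$, and $0$ is the true optimal solution.*

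(ii) *For every $N$ and every $\nu\in\mathcal P_N$, problem* (2) *has a strict local minimizer with $x\ge\delta_N$. In particular, $e_N\ge\delta_N$.*

**Proof.** Choose a smooth function $\omega$ on $(0,\infty)$ such that

$$
\omega'<0,\qquad\omega(1)=2,\qquad\omega(x)\ge2/x,\qquad\omega(\delta_N)\ge3\cdot6^N\quad\text{for all }N.
$$

This is possible because $\delta_N\to0$ and $\sup_N\delta_N<1$. By Sard's theorem there is $c_1\in(0,1/4)$ such that zero is a regular value of

$$
B(x,\xi)=\cos(2\pi\omega(x)\xi)+\xi^2/x^2+c_1,\qquad x>0.
$$

Put $v_1(x)=x-4$. For $x\le0$ put $s=v_0=0$, and for $x>0$ put

$$
s(x,\xi)=\eta(x)B(x,\xi),\qquad v_0(x)=\eta(x)\sin^2(\pi\omega(x)).
$$

The smooth function $\eta>0$ is chosen so that $s$ and $v_0$ are $C^\infty$ everywhere and

$$
|s|\le1,\qquad|v_0'|+|\partial_xs|\le x/24\qquad\text{on }(0,2]\times[-2,2].\tag{13}
$$

To obtain it, take a smooth, locally finite partition of unity $(\eta_k)_{k\ge1}$ on $(0,\infty)$ with compact supports, and put $\eta=\sum_k\epsilon_k\eta_k$. Choose $\epsilon_k>0$ so small that the $k$th terms of $s$ and $v_0$ have $C^k$ norm at most $2^{-k}\min\{1,\min\operatorname{supp}\eta_k\}/48$ on $\{|\xi|\le k+1\}$.

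*Part* (i). The optimal value function is $x-4$. Hence $0$ is the true solution and lies in $X^\#$.

Let $0<x\le1$. The interval $[0,x/2]$ contains at least $\omega(x)x/4$ full periods of $\cos(2\pi\omega(x)\xi)$. On one third of each period the cosine is at most $-1/2$, and there $B<0$. Thus $P\{s(x,\xi)<0\}\ge x/12$.

On this event $\Phi=\{1\}$. Off it, (12) and (13) give $\min\Phi\ge-x/24$. Therefore $\min\mathbb E[\Phi(x,\xi)]\ge x/24$. Since $\mathcal N_X(x)\subset[0,\infty)$, we obtain $X^\#=\{0\}$ and (3).

Let $U=(-2,2)^2$. Let $\mathbb T_-$ be the closure of $U\cap\{s<0\}$, and let $\mathbb T_+$ be the closure of $U\cap(\{s>0\}\cup\{x<0\})$. Because zero is a regular value of $B$, we have $\mathbb T_+\cap U=\{s\ge0\}\cap U$. So these sets are domains for the pieces in (12). They are compact closures of disjoint open sets and they cover $U$, which gives (P1) and (P2).

For $x>0$, the function $B(x,\cdot)$ has finitely many zeros, which gives (P3) at $x$. For $x\le0$, note that $\mathbb T_-\subset\{|\xi|\le x\}$. The section of $\mathbb T_-$ at $x$ is therefore null, and each $\xi\in(0,1]$ satisfies $(x^k,\xi)\in\mathbb T_+$ as soon as $x^k<\xi$. Thus (P3) holds there as well.

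*Part* (ii). Let $\xi^i$ be the atoms of $\nu$. By Dirichlet's simultaneous approximation theorem, there is an integer $q\in[1,6^N]$ such that every $3q\xi^i$ is within $1/6$ of an integer. Define $\bar x$ by $\omega(\bar x)=3q$. Then $\delta_N\le\bar x<1$, and $s(\bar x,\xi^i)>0$ for all $i$. Also,

$$
v_0(\bar x)=v_0'(\bar x)=0,\qquad v_0''(\bar x)=2\pi^2\eta(\bar x)\omega'(\bar x)^2>0.
$$

By Lemma 5.1, the objective of (2) is at least $v_0(x)+c'\sum_ip_iy^i$ near $(\bar x,0,\dots,0)$, for some $c'>0$. That point is therefore a strict local minimizer. □

If the solver returns this minimizer, the left side of (4) equals one at $\epsilon=\delta_N$. The sample size at which (4) becomes informative can thus grow arbitrarily fast as $\epsilon\to0$. By contrast, a global solution of (2) gives $x=0$ with a single scenario.

### 5.3. Application to analytic data with jumps.

Let $m\ge2$ and $x=(x_1,x')\in X=[0,1]\times[0,2\pi]^d$. Let $\theta:[0,2\pi]^d\to S$ be the surjection given by spherical coordinates. Let $\xi$ have density $1+\xi_1/2$ on $S$. In (11), take

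$$
v_0=\tfrac12x_1^2-x_1,\qquad v_1=\tfrac12x_1^2-4,\qquad s=\theta(x')^T\xi.\tag{14}
$$

**Theorem 5.2.** *Problem* (14) *satisfies the Ralph-Xu hypotheses, Assumption 3.1, and* (C1). *For all $N$,*

$$
cN^{-\kappa_1}\le e_N\le CN^{-\kappa_1}.
$$

*The lower bound holds even if only local minimizers of* (2) *are counted.*

**Proof.** Put $H(x')=T_1P(\theta(x'))$. This function is Lipschitz because the density is bounded. By (12), $\mathbb E[\Phi(x,\xi)]$ contains the segment $[x_1-H(x'),x_1]\times\{0\}$. So all points of $X$ with $x_1\le H(x')$ lie in $X^\#$.

Since $\partial_{x_1}f=x_1-1+3y^2-2y^3$, the vector $u=(-1,0,\dots,0)$ gives $\psi_P(x,u)=H(x')-x_1$. If $x_1>H(x')$, then also $u^Tv\le0$ on $\mathcal N_X(x)$. Hence $X^\#=\{x\in X:x_1\le H(x')\}$, and outside this set

$$
c\,(x_1-H(x'))\le\operatorname{dist}(x,X^\#)\le x_1-H(x').\tag{15}
$$

This gives Assumption 3.1(a), and hence (3). Part (b) follows because $u$ is constant and the graph of $H$ is Lipschitz.

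For the domains of the pieces, take the closures of $\{\pm s>0\}$ within a small bounded product neighborhood of $X\times S$. Properties (P1)-(P3) hold because $\nabla_\xi s\ne0$ and $P\{s(x,\cdot)=0\}=0$. The mapping $\hat\Phi$ is definable in the o-minimal structure $\mathbb R_{\rm an}$. The sign of $s$ can change within distance $t$ of $x$ only if $|s(x,\xi)|\le Ct$, an event of probability $O(t)$. Proposition 5.1(i) gives (C1), and Theorem 3.1 gives the upper bound.

Now fix $\nu\in\mathcal P_N$ and $\bar x'$. Put $y^i=0$ if $\theta(\bar x')^T\xi^i>0$, and $y^i=1$ otherwise. Put $\bar x_1=T_1\nu(\theta(\bar x'))$. By Lemma 5.1, the objective of (2) near $(\bar x,(y^i))$ is at least

$$
\tfrac12x_1^2-\bar x_1x_1-4(1-\bar x_1),
$$

with equality at that point. The point is therefore a local minimizer. By (15), $\operatorname{dist}(\bar x,X^\#)\ge c\,T_1(\nu-P)(\theta(\bar x'))$. Since $\theta$ is onto, Proposition 4.1 gives the lower bound. □

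### 5.4. Application to a nondegenerate unconstrained second stage.

Let $m\ge2$, $X=2\mathcal B$, $\Xi=S$, and $y\in\mathbb R$. Consider

$$
f(x,y,\xi)=\tfrac12\|x\|^2+\tfrac32(y^2-1)^2-\tfrac12(3y-y^3)\,\xi^Tx.\tag{16}
$$

Here $\partial_yf=\frac32(y^2-1)(4y+\xi^Tx)$. The stationary points are $\pm1$ and $-\xi^Tx/4\in[-\frac12,\frac12]$, and all are nondegenerate. The problem belongs to the class studied in [16, §6.3.1].

**Theorem 5.3.** *Consider* (16) *with a density $\rho$ satisfying $1/2\le\rho\le3/2$. The constants below depend only on $m$.*

(i) *For every such $\rho$, Assumption 3.1 and* (C2) *hold, and $e_N\le CN^{-\kappa_3}$.*

(ii) *For each $N$, some such $\rho$ of class $C^\infty$ has $e_N\ge cN^{-\kappa_3}$.*

(iii) *Some such continuous $\rho$ has $e_N\ge cN^{-\kappa_3}(\log N)^{-3}$ for all $N\ge2$.*

*The lower bounds hold even if only local minimizers of* (2) *with positive definite Hessian are counted.*

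**Proof.** The factor $\frac12(3y-y^3)$ equals $\pm1$ at $y=\pm1$. Its absolute value at the middle stationary point is at most $11/16$. Thus $\Phi(x,\xi)=x+[-\xi,\xi]$ and $\mathbb E[\Phi(x,\xi)]=x+K$, where $K=-K\subset\mathcal B$ is the zonoid with support function $T_3\rho$.

*Part* (i). Clearly $K\subset X^\#$. Let $\pi$ be the projection onto $K$. For $x\in X\setminus K$, put $u(x)=(\pi(x)-x)/\|\pi(x)-x\|$. This is a feasible direction at $x$, and $\psi_P(x,u(x))=-\operatorname{dist}(x,K)$. Hence $X^\#=K$, and Assumption 3.1(a) holds.

The ray from $\pi(x)$ through $x$ meets $2S$ at a point $x''$ with the same values of $\pi$ and $u$. The map $x''\mapsto(\pi(x''),u(x''))$ is Lipschitz on $2S$ with an absolute constant, because $\|x''-\pi(x'')\|\ge1$. Since $Z_t$ lies within $t$ of its image, part (b) holds.

Next, $\psi(z,\xi)=u^Tx+|u^T\xi|$. On a cell with center $(x_0,u_0)$ and radius $t$, take

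$$
b=\big(u_0,\ x_0+\operatorname{sign}(u_0^T\xi)\xi\big),\qquad w=Ct+2\cdot\mathbf 1\{|u_0^T\xi|\le t\}.
$$

Then $\mathbb E[w^2]\le Ct$, so (C2) holds and Theorem 3.1 applies. For this particular problem, the upper bound also follows from [15, 19].

*Parts* (ii) *and* (iii). Take $\rho$ from Theorem 4.1. Given $\nu$, let $u$ maximize $T_3\nu-T_3\rho$. Choose $y^i=\pm1$ with $y^iu^T\xi^i=|u^T\xi^i|$, and put $x=\sum_ip_iy^i\xi^i\in\mathcal B$.

The gradient of the objective of (2) vanishes at this point, as do the mixed second derivatives in $x$ and $y^i$. The diagonal blocks of the Hessian are the identity and the numbers $p_i(12+3y^ix^T\xi^i)>0$. The Hessian is therefore positive definite. Finally,

$$
\operatorname{dist}(x,X^\#)\ge u^Tx-\sigma(u,K)=T_3\nu(u)-T_3\rho(u),
$$

and Theorem 4.1 completes the proof. □

### 5.5. Further remarks.

Multiple second-stage stationary points are essential in Theorem 5.3. Suppose instead that $\Xi$ is compact, $\Phi$ is single valued, and $\Phi$ and $\nabla_x\Phi$ are jointly continuous. Suppose also that $X^\#$ consists of interior points at which $\mathbb E[\nabla_x\Phi]$ is nonsingular. By Carathéodory's theorem, some finitely supported $\nu$ reproduces $\mathbb E[\Phi]$ and $\mathbb E[\nabla_x\Phi]$ on a fine finite net containing $X^\#$. The averaged mapping is then $C^1$-close to $\mathbb E[\Phi]$ and vanishes on $X^\#$, so (6) has no other solutions. Hence $e_N=0$ for large $N$.

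The density in Theorem 5.3(ii) depends on $N$. We have not proved the lower bound without the logarithm for a fixed density, and Theorem 4.1 says nothing about the uniform density. In the uniform case, the question is a weighted form of the $\ell_1$-polarization problem discussed by Joós and Lángi [9].

## Appendix

**Proof of Lemma 4.1.** We use adaptive partitions in the manner of Birman and Solomyak [2]. Radial projection identifies $S$ with the union of the $2m$ faces of $[-1,1]^m$. Assign each atom of $\nu$ to one face containing it. The faces are the cubes of generation zero, and splitting a cube partitions it into its $2^d$ dyadic children.

Put $\tau=\gamma N^{-1-3/(2d)}$. Starting from the faces, split a cube $Q$ of generation $k$ whenever $2^{-3k/2}\nu(Q)>\tau$. The number of cubes split in generation $k$ is at most

$$
\min\{2m\,2^{kd},\ N,\ 2^{-3k/2}/\tau\}.
$$

Use the first bound when $2^k\le N^{1/d}$, the third when $2^k\ge\gamma^{-2/3}N^{1/d}$, and the second in between. The resulting forest has at most $CN\log(1/\gamma)$ nodes. It is determined by its split decisions in breadth-first order, so at most $\exp(CN\log(1/\gamma))$ forests occur.

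For each forest, let $W$ be the image under $T_3$ of the signed measures that have, on each leaf, a polynomial density of degree less than $\alpha$ in the coordinates of the face. Then $\dim W\le CN\log(1/\gamma)$. On a leaf $Q$, let $\mu_Q$ be the measure of this form whose moments of degree less than $\alpha$ agree with those of $\nu|_Q$. By scaling, its total variation is at most $C\nu(Q)$.

Since $\alpha-d/2=3/2>0$, the Sobolev embedding and polynomial approximation [2] give, for a cube $Q$ of generation $k$,

$$
\inf_{\deg p<\alpha}\ \sup_Q|F-p|\le C2^{-3k/2}|F|_{\alpha,Q}.
$$

Here $|F|_{\alpha,Q}$ is the top-order Sobolev-Slobodeckij seminorm. Over disjoint cubes, $\sum_Q|F|_{\alpha,Q}^2\le C\|F\|_{H^\alpha}^2$.

At most $N$ leaves carry mass. With $\mu=\sum_Q\mu_Q$, the stopping rule and the Cauchy-Schwarz inequality give

$$
\Big|\int F\,d(\nu-\mu)\Big|\le C\tau\sum_{Q:\,\nu(Q)>0}|F|_{\alpha,Q}\le C\tau\sqrt N\,\|F\|_{H^\alpha}.
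$$

Take $F=T_3G$ with $\|G\|_2\le1$, so that $\|F\|_{H^\alpha}\le C$ by §2.3. Symmetry of the kernel yields $\|T_3\nu-T_3\mu\|_2\le C\tau\sqrt N=C\gamma N^{-\kappa_3}$. □

**Proof of Lemma 4.2.** Choose $n$ points $e_j$, with $cL^d\le n\le CL^d$, such that the $2n$ closed caps of radius $1/L$ about $\pm e_j$ are disjoint. Let $\beta_j$ be the sum of the bumps at $e_j$ and $-e_j$. Put

$$
D=(\Delta+d)\Delta^m,\qquad\varphi_j=cL^{-2m-2}D\beta_j,
$$

with $c$ so small that $|\varphi_j|\le1$. The operator $D$ is self-adjoint and annihilates constants and linear functions. Hence the restriction of $\varphi_j$ to either of its caps is orthogonal to those functions.

On even harmonics of degree $\ell\ge2$, the multiplier of $T_3D$ has exact order $\ell^p$, where $p=2m+2-\alpha\ge1$. By (5),

$$
\Big\|T_3\sum_jb_j\varphi_j\Big\|_2\le CL^{-\alpha-d/2}\|b\|.\tag{17}
$$

This proves (i).

Let $\beta_j^\circ$ be $\beta_j$ minus its mean. Then $\|\beta_j^\circ\|_2\le CL^{-d/2}$ and $\|\beta_j^\circ\|_{H^1}\ge cL^{1-d/2}$. The interpolation inequality $\|F\|_{H^1}\le\|F\|_2^{1-1/p}\|F\|_{H^p}^{1/p}$ gives $\|\beta_j^\circ\|_{H^p}\ge cL^{p-d/2}$. Thus $\|T_3\varphi_j\|_2\ge cL^{-\alpha-d/2}$, and the square function $V=(\sum_j|T_3\varphi_j|^2)^{1/2}$ satisfies

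$$
\int V^2\,d\lambda\ge cL^{-2\alpha}.
$$

We next bound $V$ pointwise. Fix $u\in S$. If the cap about $e_j$ misses $u^\perp$, then $|u^T\xi|$ is linear on each of the two caps, and $T_3\varphi_j(u)=0$. At most $CL^{d-1}$ caps meet $u^\perp$. On each of them $|u^T\xi|\le2/L$, so $|T_3\varphi_j(u)|\le CL^{-d-1}$. Therefore

$$
V(u)^2\le CL^{d-1}L^{-2d-2}=CL^{-2\alpha}.
$$

The last two estimates give $\int V\,d\lambda\ge cL^{-\alpha}$. By symmetry of the signs and Khintchine's inequality,

$$
\mathbb E\|T_3\varphi_\varepsilon-G\|_1\ge\mathbb E\|T_3\varphi_\varepsilon\|_1\ge c\int V\,d\lambda\ge6c_0L^{-\alpha}
$$

for a suitable $c_0>0$. The function $b\mapsto\|T_3\sum_jb_j\varphi_j-G\|_1$ is convex, and by (17) it is $CL^{-\alpha-d/2}$-Lipschitz. Lemma 2.2 with $t=3c_0L^{-\alpha}$ proves (ii). □
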